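# Distributed Submodular Cover on Arbitrary Partitions: The Greedy Ratio in a Near-Optimal Number of Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

How many rounds does it take to summarize a dataset when we have no say in how it is split among $m$ machines? Consider submodular cover with target $Q$, optimum size $k$ and largest singleton value $\Delta\le Q$, and put $\mu=\min(m,k)$. The DISCOVER algorithm of Mirzasoleiman, Karbasi, Badanidiyuru and Krause has ratio $O(\sqrt\mu\log Q)$ and takes $O(\sqrt\mu\log Q)$ rounds. We give a deterministic algorithm, FADECOVER, with ratio $(1+\varepsilon)H(\Delta)$ in $O_\varepsilon(\log\mu\log\Delta)$ rounds. Like DISCOVER, it works on every partition and sends $O(k)$ elements per machine per round. We also prove that any protocol with ratio $O(\log\Delta)$ and messages of $\mathrm{poly}(k\Delta)$ bits needs $\Omega(\log\mu\log\Delta/\log\log(k\Delta))$ rounds, even with randomization and even for set cover. At slightly larger ratios the bounds match up to constants. In particular, the best ratio in $r$ rounds is $Q^{\Theta(1/\sqrt r)}$.

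## 1 Introduction

Many summarization tasks ask for a small subset of the data whose utility reaches a given level. When the utility is submodular, the sequential greedy algorithm has ratio $H(\Delta)=1+\frac12+\dots+\frac1\Delta$ [2]. This is essentially the best possible in polynomial time [3].

Mirzasoleiman et al. [1] introduced the distributed version of the problem. Their algorithm is deterministic and accepts any partition of the data. Neither its message size nor its number of rounds depends on the number $n$ of data points. The price is a factor $\sqrt\mu$ in both the solution size and the number of rounds (Theorem 4.2 and Corollary 4.4 of [1], with $\alpha=1$).

We keep all of these properties and prove two results.

- The factor $\sqrt\mu$ can be removed from the solution size, which comes within $1+\varepsilon$ of the greedy guarantee. In the number of rounds it can be replaced by $\log\mu$.
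- The product $\log\mu\log\Delta$ is necessary, up to one doubly logarithmic factor.

The main new ingredient is the message a machine sends. It is a greedy sequence in which the influence of earlier choices fades with their age. We attach an entropy to this sequence and show that it falls steadily, whatever the other machines hold.

## 2 Background and Related Work

The closest work is that of Assadi and Khanna [4] on maximization over arbitrary partitions. They give an $r$-round protocol with ratio $O(rk^{1/(r+1)})$ and small messages. They also show that ratio $k^{\Omega(1/r)}$ is unavoidable unless messages grow with $n$. For cover, Mirzasoleiman, Zadimoghaddam and Karbasi [5] gave FASTCOVER, which is randomized and whose round bound grows with $n$.

| Algorithm | Ratio | Rounds |
|---|---|---|
| DISCOVER [1] | $O(\sqrt\mu\log Q)$ | $O(\sqrt\mu\log Q)$ |
| DISCOVER with [4] as subroutine | $O(\log k\log Q)$ | $O(\log^2k\log Q)$ |
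| FASTCOVER [5], randomized | $\ln Q/(1-\varepsilon)$ | $O(\varepsilon^{-1}\log\frac n{km}\log\Delta+\log k)$ |
| FADECOVER, deterministic | $(1+\varepsilon)H(\Delta)$ | $O_\varepsilon(\log\mu\log\Delta)$ |

If the data can be reshuffled at random, or samples of size $n^{\Omega(1)}$ can be collected, then iterating the algorithms of [6, 7, 8] gives a logarithmic ratio in $O(\log Q)$ rounds. Our lower bound shows that this round count is impossible in the setting of [1]. Parallel cover algorithms have also been studied in the adaptive query model [9, 10] and for explicit set systems [11]. Pass lower bounds for streaming set cover [12, 13] reach order $\log Q/\log\log Q$, whereas our round bound reaches $\log^2Q/\log\log Q$.

We borrow several ideas. Decreasing thresholds are standard [5, 6], as is the convolution in Section 4.1 [17]. Optimizing a weighted average of marginals is in the spirit of Filmus and Ward [15]. Gupta and Levin [16] used entropy-like potentials for dynamic cover. Our hard instance combines the shared and private regions of [4] with the shrinking hidden universes of [12, 13], and its round elimination follows [4, 14].

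## 3 The Distributed Submodular Cover Problem

Let $f:2^V\to\mathbb Z_{\ge0}$ be monotone and submodular with $f(\emptyset)=0$, and let $1\le Q\le f(V)$ be an integer. We replace $f$ by $\min(f,Q)$ and write
$$f(S\mid A)=f(S\cup A)-f(A),\qquad g(A)=Q-f(A),\qquad \Delta=\max_e f(\{e\}).$$
A *cover* is a set $A$ with $g(A)=0$, and $k$ is the size of a smallest cover. By submodularity,
$$g(A)\le k\max_e f(e\mid A).\tag{1}$$

The ground set is partitioned arbitrarily into $V_1,\dots,V_m$. In one *round*, a coordinator broadcasts to the machines, and each machine sends one reply. Our algorithm evaluates $f$ only on elements that the evaluating party holds or has received. Logarithms in asymptotic upper bounds are read as at least $1$.

### 3.1 Two Direct Approaches

Suppose we want to extend $A$ until every marginal is below $\tau$. A *maximal $\tau$-sequence* of machine $i$ is built by repeatedly appending an element of $V_i$ whose marginal, given $A$ and the earlier elements, is at least $\tau$, until none is left.

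The coordinator could accept one machine's sequence per round, but this may take $m$ rounds. It could accept all sequences at once, but they may be redundant and waste a factor $m$. We will first make the sequences short, and then accept them all.

## 4 The FADECOVER Algorithm

Fix a rational $L>1$ and put $\gamma=1-1/L$. The algorithm runs in phases. In the phase with threshold $\tau$, an element is *live* if $f(e\mid A)\ge\tau$. Machines propose live elements, and the coordinator accepts proposals down to the lower threshold $\tau/L$.

### 4.1 Capping the Marginal Gains

To give all live elements the same weight, a machine uses
$$u_A(S)=\min_{T\subseteq S}\big\{f(T\mid A)+\tau|S\setminus T|\big\}.$$
This function is monotone and submodular (Lemma A.1), and $u_A(\{e\})=\min(\tau,f(e\mid A))$. It can be evaluated in polynomial time by submodular minimization [18].

### 4.2 Greedy Selection with Fading Memory

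A candidate is scored by its marginal given the last $j$ choices, summed over $j$ with weight $1/j$. An element may be chosen more than once.

> **Algorithm 1** FADEGREEDY$(E,u,K)$
>
> For $p=1,\dots,K$, choose $e_p\in E$ to maximize
> $$\sum_{j=1}^{K-1}\frac1j\,u\big(e\mid\{e_q:\max(1,p-j)\le q<p\}\big).$$
> Return $(e_1,\dots,e_K)$.

### 4.3 FADECOVER

> **Algorithm 2** FADECOVER
>
> Use one round to learn $\Delta$. Set $A=\emptyset$ and $\tau=\Delta$. While $g(A)>0$, run the following phase.
>
> 1. Set $\tau\leftarrow\tau/L$, $G=g(A)$ and $K=\lceil LG/\tau\rceil$.
> 2. Broadcast $A$. Each machine $i$ whose set $E_i$ of live elements is nonempty sends a maximal $\tau$-sequence $T_i$ and FADEGREEDY$(E_i,u_A,K)$. For the other machines, $T_i=\emptyset$.
> 3. If $\sum_i|T_i|\le\gamma^2G/(L\tau)$, add every $T_i$ to $A$ and end the phase.
> 4. Otherwise, while some received element has $f(e\mid A)\ge\tau/L$, add it to $A$. Then return to step 2.

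The algorithm does not need to know $k$.

**Theorem 4.1.** *On every partition, FADECOVER returns a cover of size at most $(L^2+2\gamma)H(\Delta)\,k$ within*
$$e^{O(1/\gamma)}\,(1+\log_L\mu)(1+\log_L\Delta)$$
*rounds. It is deterministic, each machine sends at most $2\lceil L^2k\rceil$ elements per round, and each round takes $\mathrm{poly}(n,L)$ oracle calls and arithmetic operations.*

Taking $L=1+\varepsilon/5$ gives the improvement over [1].

**Corollary 4.2.** *For $0<\varepsilon\le1$, FADECOVER finds a cover of size at most $(1+\varepsilon)H(\Delta)k$ in $2^{O(1/\varepsilon)}\log\mu\log\Delta$ rounds, with $O(k)$ elements per machine per round.*

As in [1], rounds can be traded for message size. Splitting each reply gives messages of $O(\alpha k)$ elements with $O(1/\alpha)$ times as many rounds, for $1/k\le\alpha\le1$.

## 5 A Lower Bound on the Number of Rounds

The lower bound holds for explicit set cover. Each machine holds named subsets of a known universe and sends $c$ arbitrary bits per round. Computation, shared randomness and the coordinator's broadcasts are unrestricted. At the end, the coordinator names the sets of a cover.

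**Theorem 5.1.** *Let $M\ge2$ be an integer, $\mu=\min(m,k)\ge2M$, and $\beta=\lceil\log_2(\mu\Delta c)\rceil$. Assume $\Delta\ge\beta^{16}$. Suppose a protocol achieves ratio $\frac M{32}\ln\Delta$ with probability at least $2/3$ on every instance with $m$ machines, optimum at most $k$, and sets of size at most $\Delta$. Then its number of rounds is at least*
$$\Big\lfloor\tfrac12\log_M\Delta\Big\rfloor\Big(1+\Big\lfloor\log_{M\beta^4}\frac{\mu}{2M}\Big\rfloor\Big)-1 .$$

The hard instances have at most $\mu\Delta$ points and names of $O(\beta^3)$ bits. Sending $\mathrm{poly}(k\Delta)$ whole sets therefore costs $\mathrm{poly}(k\Delta)$ bits, so the two theorems can be compared.

**Corollary 5.2.** *Consider set cover with names of $O(\Delta)$ bits, and let $c$ be a sufficiently large fixed polynomial in $k\Delta$. Let $M\ge2$ be an integer, $\mu\ge64M$ and $\Delta\ge\max\{(32M)^4,\beta^{16}\}$. The optimal number of rounds for ratio $M\ln\Delta$ is*
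$$O\Big(\frac{\log\Delta}{\log M}\cdot\frac{\log\mu}{\log M}\Big)\quad\text{and}\quad\Omega\Big(\frac{\log\Delta}{\log M}\Big(1+\frac{\log\mu}{\log M+\log\log(k\Delta)}\Big)\Big).$$

The upper bound is Theorem 4.1 with $L\approx M^{1/5}$, using $L^2+2\gamma\le L^4$ and $H(\Delta)\le1.1\ln\Delta$. The lower bound is Theorem 5.1 with $32M$ in place of $M$.

The bounds agree when $M\ge(\log k\Delta)^{\Omega(1)}$, and also when $\mu\le M^{O(1)}$. They also determine the best ratio for a large fixed number $r$ of rounds. With $m\ge\sqrt Q$ machines, target at most $Q$ and messages of $\mathrm{poly}(Q)$ bits, this ratio is $Q^{\Theta(1/\sqrt r)}$. For the upper bound take $L=Q^{\Theta(1/\sqrt r)}$ and use $k,\Delta\le Q$. For the lower bound take $k=\Delta=\lfloor\sqrt Q\rfloor$ and $M=Q^{\Theta(1/\sqrt r)}$.

## 6 Conclusion

On arbitrary partitions, a deterministic protocol with messages of $O(k)$ elements can come within $1+\varepsilon$ of the greedy ratio. The number of rounds this takes is essentially $\log\mu\log\Delta$. Two gaps remain. At ratio $O(\log\Delta)$, our bounds differ by a factor of up to $\log\log(k\Delta)$. Also, our round bound has large constants and is exponential in $1/\varepsilon$, and we do not know whether that dependence is needed.

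# Appendix

## A Proof of Theorem 4.1

We first prove four lemmas about a single machine during a single phase, so $\tau$, $G$ and $K$ are fixed. Throughout the phase, $u_A\le G$. If a live element exists, then $G\ge\tau$.

**Lemma A.1.** *The function $u_A$ is monotone. If $A\subseteq A'$ and $S\subseteq S'$, then $u_{A'}(e\mid S')\le u_A(e\mid S)$. In particular, $u_A$ is submodular.*

**Proof.** Let $T$ attain the minimum for $u_A(S\cup\{e\})$. Using $T\cap S$ as a candidate for $u_A(S)$ proves monotonicity.

For the inequality we may assume $e\notin S'$. Let $T'$ attain the minimum for $u_{A'}(S')$. Then $T\cap T'\subseteq S$ and $T\cup T'\subseteq S'\cup\{e\}$. Since $f$ is monotone and submodular,
$$f(A\cup T)+f(A'\cup T')\ge f(A\cup(T\cap T'))+f(A'\cup T\cup T').$$
The cardinality terms of these two pairs of candidates have equal sums. Hence $u_A(S\cup\{e\})+u_{A'}(S')\ge u_A(S)+u_{A'}(S'\cup\{e\})$. ∎

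**Streams.** Take a sequence $e_1,\dots,e_J$ and a speed $v>0$. Extend the sequence periodically, and place $e_p$ at time $(p+\omega)/v$ for each $p\in\mathbb Z$, where $\omega$ is uniform in $[0,J)$. We call this a *basic stream*.

A *stream* $X$ is a finite union of independent basic streams, and its speed is the sum of their speeds. Let $X(s)$ be the set of elements placed in $(0,s]$, and define $X^\lambda(s)=X(\lambda s)$. Unions of streams are always taken independently. This randomness is used only in the analysis.

Let $u$ be monotone and submodular with $u(\emptyset)=0$. For two streams put
$$F(a,b)=\mathbb E\,u(X(a)\cup Y(b)).$$
Then $F$ is continuous and piecewise polynomial on a rectangular grid. Its right partial derivatives $F_a,F_b$ are nonnegative and nonincreasing in both variables.

To see this, give each basic stream its own time variable. When $vs$ is an integer, a basic stream contributes a uniformly random cyclic window of that length. Between such grid points the expectation is the multilinear interpolation. A unit increment in one coordinate is the expected marginal of an element, given the window preceding it and the windows of the other streams. Lengthening any window can only reduce this marginal.

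The *slope* $p_u(X)$ is the right derivative of $\mathbb E\,u(X(s))$ at $0$. It equals the sum, over the basic streams, of speed times average singleton value. The *entropy* of $X$ is
$$\Phi_u(X)=\int_0^\infty\Big(\mathbb E\,u(X(s))-p_u(X)\,s\,\mathbf 1_{s\le1}\Big)\frac{ds}{s^2}.$$
The bracket is bounded and is $O(s^2)$ near $0$, so the integral converges. A change of variable gives
$$\Phi_u(X^\lambda)=\lambda\big(\Phi_u(X)-p_u(X)\ln\lambda\big).\tag{2}$$

The next lemma bounds the overlap of two streams, summed over all scales. The bound does not depend on the number of scales.

**Lemma A.2.** *If $p_u(X)\le p$, $p_u(Y)\le q$ and $0<p\le q$, then*
$$\Phi_u(X\cup Y)\ge\Phi_u(X)+\Phi_u(Y)-p\,\big(2+\ln(q/p)\big).$$

**Proof.** Let $\rho=-F_{ab}\ge0$ inside the grid cells. Then
$$F(s,0)+F(0,s)-F(s,s)=\iint_{[0,s]^2}\rho .$$
Slopes add under union. By Tonelli's theorem and the substitution $a=\theta b$,
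$$\Phi_u(X)+\Phi_u(Y)-\Phi_u(X\cup Y)=\iint\frac{\rho(a,b)}{\max(a,b)}\,da\,db=\int_0^\infty\frac{d\theta}{\max(\theta,1)}\int_0^\infty\rho(\theta b,b)\,db .$$

Fix $\theta>0$. The function $b\mapsto F_a(\theta b,b)$ is nonincreasing and takes values in $[0,p]$. Almost everywhere its derivative is $\theta F_{aa}+F_{ab}\le-\rho$. So the inner integral is at most $p$. The same argument for $F_b$, whose derivative along the ray is at most $-\theta\rho$, bounds it by $q/\theta$. The whole expression is therefore at most
$$\int_0^1p\,d\theta+\int_1^{q/p}\frac p\theta\,d\theta+\int_{q/p}^\infty\frac q{\theta^2}\,d\theta=p\big(2+\ln(q/p)\big).\qquad∎$$

**Lemma A.3.** *Let $A\subseteq A'$ occur in the phase, and put $u=u_A$ and $u'=u_{A'}$. Let $X$ be the unit-speed stream of the FADEGREEDY sequence computed at $A$. Let $Y$ be any unit-speed stream of elements of this machine that are live at $A'$. If $1\le\lambda\le L$ and $p_{u'}(X)\le\tau/\lambda$, then*
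$$\Phi_{u'}(Y)\le\Phi_u(X)+\tau(4-\ln\lambda).$$
*The hypothesis always holds for $\lambda=1$.*

**Proof.** We first show that every element $e$ of this machine that is live at $A$ satisfies
$$\int_1^K\mathbb E\,u(e\mid X(t))\,\frac{dt}t\le\Phi_u(X)+\tau.\tag{3}$$
Let $W_{p,j}$ be the set of elements in the $j$ positions cyclically preceding position $p$. Let $W^\circ_{p,j}\subseteq W_{p,j}$ be the non-wrapping part, which Algorithm 1 uses. The two can differ only if $p\le j$. Put
$$d_j=\frac1K\sum_{p=1}^Ku(e_p\mid W_{p,j})=\mathbb E\,u(X(j+1))-\mathbb E\,u(X(j)).$$
By submodularity and then the greedy choice, the left side of (3) is at most
$$\frac1K\sum_p\sum_{j<K}\frac{u(e\mid W^\circ_{p,j})}j\le\frac1K\sum_p\sum_{j<K}\frac{u(e_p\mid W^\circ_{p,j})}j\le\sum_{j<K}\frac{d_j+\tau j/K}j\le\sum_{j<K}\frac{d_j}j+\tau .$$
On $[0,1]$ we have $\mathbb E\,u(X(s))=\tau s$. Integration by parts therefore gives
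$$\Phi_u(X)=\tau+\sum_{j\ge1}d_j\ln(1+1/j).$$
Since $0\le d_j\le\tau$ and $\sum_{j\ge1}\big(1/j-\ln(1+1/j)\big)<1$, we get $\sum_{j<K}d_j/j\le\Phi_u(X)$. This proves (3).

Under $u'$, the slope of $X^\lambda$ is at most $\tau$ and the slope of $Y$ is exactly $\tau$. Put $D(s)=\mathbb E\,u'(Y(s)\mid X(\lambda s))$. Lemma A.2 gives
$$\Phi_{u'}(Y)-2\tau\le\Phi_{u'}(X^\lambda\cup Y)-\Phi_{u'}(X^\lambda)=\int_0^\infty\big(D(s)-\tau s\mathbf 1_{s\le1}\big)\frac{ds}{s^2}.$$
Split the integral at $K/\lambda$, which is at least $G/\tau\ge1$. Since $D\le G$, the part above $K/\lambda$ is at most $G\lambda/K\le\tau$.

For the lower part, let $y_e$ be the rate at which $e$ occurs in $Y$, so that $\sum_ey_e=1$. Put $C(t)=\sum_ey_e\,\mathbb E\,u(e\mid X(t))\le\tau$. Lemma A.1 gives $D(s)\le s\,C(\lambda s)$. The lower part is thus at most
$$\int_0^K\big(C(t)-\tau\mathbf 1_{t\le\lambda}\big)\frac{dt}t\le\int_1^KC(t)\frac{dt}t-\tau\ln\lambda\le\Phi_u(X)+\tau-\tau\ln\lambda .$$
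The last step uses (3), which applies because elements live at $A'$ are live at $A$. Adding the bounds proves the lemma. ∎

Number the rounds of the phase $1,2,\dots$. Let $u_t$ and $X_t$ be the machine's capped function and unit-speed FADEGREEDY stream in round $t$. Put $\phi_t=\Phi_{u_t}(X_t)$.

**Lemma A.4.** *Let $N=\lceil e^{7/\gamma}\rceil$. As long as the phase continues and the machine has live elements,*

*(i) $\phi_{t+1}\le\phi_t-\tau(\ln L-4)$;*

*(ii) $\min_{t\le j<t+N}\phi_j\le\phi_t-\tau$.*

**Proof.** Step 4 of Algorithm 2 ensures $p_{u_{t+1}}(X_t)\le\tau/L$. So (i) is Lemma A.3 with $\lambda=L$ and $Y=X_{t+1}$.

For (ii), renumber so that $t=1$, and let $Z_j=X_j\cup\dots\cup X_N$. By Lemma A.1, for all sets $S,T$,
$$u_j(S\cup T)-u_{j+1}(S\cup T)\ge u_j(S)-u_{j+1}(S).$$
For $j<N$, apply this with $S=X_j(s)$ and $T=Z_{j+1}(s)$ and take expectations. Every element of $Z_{j+1}$ has singleton value $\tau$ under both $u_j$ and $u_{j+1}$, so the two sides have the same slope at $0$. Integrating gives
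$$\Phi_{u_j}(Z_j)-\Phi_{u_{j+1}}(Z_j)\ge\phi_j-\Phi_{u_{j+1}}(X_j).$$

Next apply Lemma A.2 to $X_j$ and $Z_{j+1}$ under $u_{j+1}$, with $p=\tau/L$ and $q=N\tau$. Since $(2+\ln L)/L\le2$, we obtain
$$\Phi_{u_j}(Z_j)\ge\phi_j+\Phi_{u_{j+1}}(Z_{j+1})-2\tau-(\tau/L)\ln N .$$
Sum over $j<N$ and note that $\Phi_{u_N}(Z_N)=\phi_N$. Then use (2) with $\lambda=1/N$ and $p_{u_1}(Z_1)=N\tau$:
$$\Phi_{u_1}\big(Z_1^{1/N}\big)\ge\frac1N\sum_{j=1}^N\phi_j+\gamma\tau\ln N-2\tau\ge\frac1N\sum_{j=1}^N\phi_j+5\tau .$$
The stream $Z_1^{1/N}$ has unit speed, and its elements are live in round $1$. By Lemma A.3 with $\lambda=1$, the left side is at most $\phi_1+4\tau$. So the average of the $\phi_j$ is at most $\phi_1-\tau$. ∎

We now prove the theorem.

**Phases and messages.** When a phase ends, maximality of the $T_i$ implies that every marginal is below $\tau$. Hence every marginal is at most $L\tau$ throughout the phase with threshold $\tau$. By (1),
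$$G\le kL\tau.\tag{4}$$
So $K\le\lceil L^2k\rceil$ and $|T_i|\le G/\tau\le Lk$, which gives the bounds on messages and computation. After a phase with $\tau\le1$, all marginals are zero by integrality, and $A$ is a cover. There are thus at most $1+\log_L\Delta$ phases.

**Rounds per phase.** Put $d=\lceil5+\ln(L\mu/\gamma^2)\rceil$. Let $t^*=1+\lceil2d/\ln L\rceil$ if $L\ge e^8$, and $t^*=1+dN$ otherwise. In both cases $t^*\le e^{O(1/\gamma)}(1+\log_L\mu)$.

Suppose the phase reaches round $t^*$ and machine $i$ still has live elements. From $\mathbb E\,u_1(X_1(s))\le\min(\tau s,G)$ we get $\phi_1\le\tau(1+\ln(G/\tau))$. By Lemma A.4, some $t\le t^*$ has $\phi_t\le\phi_1-d\tau$.

Let $Y$ be the unit-speed stream of the sequence $T_i$ of round $t^*$. By submodularity, every $T\subseteq T_i$ has $f(T\mid A)\ge\tau|T|$. So $u_{t^*}(S)=\tau|S|$ for $S\subseteq T_i$, and $\Phi_{u_{t^*}}(Y)=\tau(1+\ln|T_i|)$. Lemma A.3 with $X=X_t$ and $\lambda=1$ now gives
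$$|T_i|\le\frac G\tau\,e^{4-d}<\frac{\gamma^2G}{L\tau\mu}.$$
If $\mu=m$, summing over the machines shows that the test in step 3 succeeds. If $\mu=k$, then (4) gives $|T_i|<1$. In that case no machine has live elements, and the test again succeeds. Each phase therefore takes at most $t^*$ rounds.

**Size of the cover.** By (4), step 3 adds at most $\gamma^2k$ elements per phase. Since $\ln L\ge\gamma$, its total contribution is at most
$$\gamma^2k\Big(1+\frac{\ln\Delta}{\ln L}\Big)\le\gamma k(1+\ln\Delta)\le2\gamma kH(\Delta).$$

An element added in step 4 gains at least $1/L^2$ times the largest marginal. By (1) and integrality, this gain is at least $\lceil g(A)/k\rceil/L^2$. It therefore reduces
$$\Psi=\sum_{x=1}^{g(A)}\frac1{\lceil x/k\rceil}$$
by at least $1/L^2$. The quantity $\Psi$ never increases, and initially $\Psi\le kH(\Delta)$ because $Q\le k\Delta$. So step 4 adds at most $L^2kH(\Delta)$ elements in total. ∎

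## B Proof of Theorem 5.1

The assumption $\Delta\ge\beta^{16}$ gives $\beta\ge16\log_2\beta$, so $\beta>100$. Put
$$\sigma=\beta^{-4},\qquad b=M/\sigma,\qquad h=\Big\lfloor\log_b\frac\mu{2M}\Big\rfloor,\qquad\kappa=Mb^h\le\mu/2,$$
$$S=\lfloor\tfrac12\log_M\Delta\rfloor,\qquad R=S(h+1)\le\beta^2/2,\qquad w=4^\beta\ge(\mu\Delta c)^2 .$$
We may assume $R\ge2$, and we rule out protocols with $R-2$ rounds. The universe has $\kappa\lfloor\Delta/6\rfloor$ points. We use $\kappa$ machines, indexed by strings $i\in[b]^h\times[M]$. The remaining machines are empty.

**Hidden variables.** Each point draws the following independent variables for every *stage* $s\in[S]$. Different points are independent.

- Digits $x_{s,1},\dots,x_{s,h}$. Each is a star with probability $\sigma$, and is otherwise uniform in $[b]$.
- A last digit $x_{s,h+1}$, uniform in $[M]$.
- A coin $y_s$, equal to *go* with probability $1/M$ and to *end* otherwise. The final coin $y_S$ is always *end*.

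A point is *active* in stage $s$ if all its earlier coins are *go*. The $R$ pairs $(s,j)$, in lexicographic order, are the *levels* $1,\dots,R$. The digit $x_{s,j}$ belongs to level $(s,j)$, and $y_s$ belongs to level $(s,h+1)$.

**Signals.** At level $(s,j)$, a point gives machine $i$ the following signal.

- If the point is not active in stage $s$, the signal is *off*.
- If it is active and $j\le h$, the signal is *near* when $x_{s,j'}=i_{j'}$ for all $j'<j$ and $x_{s,j}$ is $i_j$ or a star. Otherwise it is *far*.
- If it is active and $j=h+1$, the signal is $y_s$ when the whole string $x_s$ equals $i$. Otherwise it is *far*.

The signals have the following property.

> **(P)** Given all variables of levels below $\ell$ and machine $i$'s signal at level $\ell$, the law of its later signals depends only on $\ell$ and that signal.

Indeed, after *off* or *end*, all signals are *off*. After *go*, they depend only on later stages. After *far*, they stay *far* for the rest of the stage, and then depend only on $y_s$ and later stages. After *near*, they depend only on later variables and on $x_{s,j}$, which is conditioned to be $i_j$ or a star.

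In particular, the signals of one point to one machine form a Markov chain.

**The instance.** Machine $i$ receives a complete $w$-ary tree with $R$ levels, with the root at level $1$. Each node is labelled with one signal per point.

A uniformly random root-to-leaf path, chosen independently for each machine and not revealed, is the *true path*. Its nodes carry the actual signals $Z_i^1,\dots,Z_i^R$. Every other node gets its label from its parent by one step of the Markov chain, independently over nodes and points.

Each leaf names a set, consisting of the points that have signal *end* somewhere on the path to that leaf. The number $n$ of sets satisfies $n+1\le w^R\le e^{\beta^3}$.

Let $\pi$ denote the probability of a later *end*, given the current signal. A point that is active in a new stage eventually gives machine $i$ the signal *end* with probability at most $1/\kappa$. Also,
$$\nu_j:=\Pr[x_s=i\mid\textit{near}\text{ at }(s,j)]=\frac{(1-\sigma)^{h-j+1}\,b^{j-1}/\kappa}{\sigma+(1-\sigma)/b}\in\Big[\frac{b^{j-1}}{4\sigma\kappa},\ \frac{b^j}{M\kappa}\Big].$$
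It follows that
$$\pi(\textit{go})\le\frac1\kappa,\qquad\pi(\textit{far})\le\frac1{M\kappa},\qquad\frac{b^{j-1}}{8\sigma\kappa}\le\pi(\textit{near}\text{ at }(s,j))\le\frac{b^j+1}{M\kappa}.\tag{5}$$
All three upper bounds are at most $1/2$.

**Lemma B.1.** *With probability at least $0.98$, every set has size at most $\Delta$ and there is a cover of size at most $2\kappa$.*

**Proof.** A fixed leaf contains each point independently with probability at most $1/\kappa$, so its mean size is at most $\Delta/6$. By the Chernoff bound, its size exceeds $\Delta$ with probability at most $2^{-\Delta}$. Moreover, $n2^{-\Delta}<0.01$.

For the cover, take the $\kappa$ true leaves. In addition, for every stage $s$, every $j\le h$ and every prefix $v\in[b]^{j-1}$, fix one machine whose index starts with $v$. Choose $\lceil8\sigma\kappa b^{1-j}\beta\rceil$ leaves below distinct non-true children of that machine's true node at level $(s,j)$. The number of additional leaves is at most $9\sigma\kappa\beta R\le\kappa$. This is less than $w$, so enough children exist.

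Consider a point and its last active stage $s$. If $x_s$ has no star, the true leaf of machine $x_s$ contains the point. Otherwise, let the first star be in position $j$, after the prefix $v$. The point is *near* at level $(s,j)$ for the machine fixed for $(s,j,v)$. By (5), the leaves chosen there all miss it with probability at most $e^{-\beta}$. There are at most $2^\beta$ points, and $(2/e)^\beta<0.01$. ∎

**Lemma B.2.** *Let $B=\lfloor M\kappa\ln\Delta/16\rfloor$. With probability at least $0.99$, every cover with at most $B$ sets contains a true leaf.*

**Proof.** Fix the positions of the true paths and a family of at most $B$ non-true leaves. Call a point *hard* if it is active in stage $S$ and has no star in any stage. This happens with probability
$$M^{1-S}(1-\sigma)^{hS}\ge M/(2\sqrt\Delta).$$

Fix the variables of a hard point. Its true signals at levels below $R$ are all *near*, *far* or *go*. For a leaf $e$ of the family, let $\pi_e$ be the value of $\pi$ at the last true node above $e$. We claim that the family misses the point with probability at least $\prod_e(1-\pi_e)$.

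To prove the claim, consider a non-true node $z$. Let $P(z)$ be the probability that a given leaf below $z$ contains the point, conditioned on the labels down to $z$. If $t\ge1$ chosen leaves lie below $z$, then they all miss the point with probability at least $(1-P(z))^t$. This follows by induction from the leaves. The child subtrees are independent, and a child $z'$ with $t'\ge1$ chosen leaves contributes at least
$$\mathbb E\,(1-P(z'))^{t'}\ge(1-P(z))^{t'}$$
by convexity. The same step applies to the non-true children of each true node. Their subtrees are independent given the hidden variables, which proves the claim.

Conditioned on being hard, a point has uniform digits. It is *near* at level $(s,j)$ with probability $b^{-j}$. For $s<S$, it signals *go* at level $(s,h+1)$ with probability $1/\kappa\le1/M$. So (5) gives $\mathbb E[\pi_e\mid\text{hard}]\le2/(M\kappa)$.

Using $1-\pi_e\ge e^{-2\pi_e}$ and Jensen's inequality, a hard point is missed with probability at least $e^{-4B/(M\kappa)}\ge\Delta^{-1/4}$. There are at least $\kappa\Delta/7$ independent points. Hence the family is a cover with probability at most
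$$\exp(-M\kappa\Delta^{1/4}/14)\le\exp(-M\kappa\beta^4/14).$$
The number of families is at most $(n+1)^B\le\exp(M\kappa\beta^4/16)$. A union bound finishes the proof. ∎

**Lemma B.3.** *A protocol with $R-2$ rounds that outputs at most $B$ leaves includes a true leaf with probability at most $B/w+R\kappa\sqrt{c/w}<0.01$.*

**Proof.** Define game $\ell$ as follows. The true labels $Z^{<\ell}$ of all machines are public. Each machine holds the labelled subtree rooted at its true node of level $\ell$. The goal is to list at most $B$ leaves, one of which is true.

The given protocol plays game $1$. In game $R-1$, a protocol with no rounds wins with probability at most $B/w$. It therefore suffices to turn a protocol for game $\ell$ into one for game $\ell+1$ with one round fewer, losing at most $\kappa\sqrt{c/w}$ in success probability.

By averaging, assume that the protocol for game $\ell$ is deterministic. For machine $i$, define:

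- $C_i=(Z^{<\ell},Z_i^\ell)$;
- $Y_i^1,\dots,Y_i^w$, its labelled child subtrees;
- $J_i$, the position of its true child;
- $\Pi_i$, its first message.

By (P), the true child subtree has the same law given $C_i$ as every other child subtree. So, given $C_i$, the $Y_i^j$ are i.i.d. and independent of $J_i$. The message $\Pi_i$ is a function of $C_i$ and these subtrees. Therefore
$$I(\Pi_i;Y_i^{J_i}\mid C_i,J_i)=\frac1w\sum_{j=1}^wI(\Pi_i;Y_i^j\mid C_i)\le\frac cw.\tag{6}$$

In game $\ell+1$, every $C_i$ is public. Independently for each $i$, the players use shared randomness to draw a uniform $J_i$ and to draw $\Pi_i$ from its law given $C_i$. Machine $i$ places its input at position $J_i$. It privately samples the other subtrees from their law given $(C_i,J_i,Y_i^{J_i},\Pi_i)$, choosing them arbitrarily if this event has probability zero. The players then run the old protocol from its second round. They keep the output leaves that lie below the positions $J_i$.

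To compare this simulation with game $\ell$, condition on the entire instance of game $\ell+1$, including its true paths. In both experiments, the triples consisting of $J_i$, $\Pi_i$ and the other subtrees are then independent across machines. The only difference is the law of $\Pi_i$. In game $\ell$ it is conditioned on $(C_i,J_i,Y_i^{J_i})$, and in the simulation on $(C_i,J_i)$ alone.

By (6), Pinsker's inequality and Jensen's inequality, the expected total variation distance is at most $\sqrt{c/w}$ per machine. Summing over the $\kappa$ machines gives the claimed loss. The numerical bound follows from $w\ge(\mu\Delta c)^2$, $B\le\mu^2\beta$, $R\kappa\le\beta^2\mu$ and $\Delta\ge\beta^{16}$. ∎

Suppose now that a protocol as in the theorem uses at most $R-2$ rounds. With probability at least $0.97$, the instance satisfies the conclusions of Lemmas B.1 and B.2. Such an instance has optimum at most $2\kappa\le k$ and sets of size at most $\Delta$. With probability at least $2/3$, the protocol then returns a cover with at most $\lfloor2\kappa\cdot\frac M{32}\ln\Delta\rfloor=B$ sets, and this cover contains a true leaf.

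So the protocol, with its output truncated to $B$ leaves, lists a true leaf with probability above $0.6$. This contradicts Lemma B.3. At least $R-1$ rounds are therefore necessary. ∎
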